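# The Exact Trade-off between Dimension and Number of Convex Problem Instances for the Mode

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex surrogate that is consistent for classification over $n$ labels needs $n-1$ dimensions. Nueve, Waggoner, Kimpara and Finocchiaro avoid this bound by solving several low-dimensional problem instances in parallel, linking each solution to a finite report, and aggregating the reports. We determine how far this approach can go. If convex instances of dimensions $d_1,\dots,d_m$ recover the mode from finite reports, then
$$\sum_{j=1}^m d_j(d_j+1)\ \ge\ n(n-1).$$
The losses need not be smooth or strictly convex, and the report sets may have any finite size. The bound is attained: for every $d$ and all large $n$, the least number of $d$-dimensional instances that elicit the mode is exactly $\lceil n(n-1)/(d(d+1))\rceil$. Square losses on embedded labels match this to first order, but for large $n$ they cannot match it exactly unless $d$ divides $n-1$. For $n=2d$, where the earlier construction uses at least $2d-1$ instances, six suffice.

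## 1 Introduction

Multiclass classifiers are usually trained by minimizing a convex surrogate loss on $\mathbb R^d$ and linking the result to a label. Consistency over all distributions on $n$ labels forces $d\ge n-1$ [11], which is costly when $n$ is large.

Nueve et al. [10] propose to divide the work among independent *problem instances*. Each of their instances embeds $n=2d$ labels at the vertices of a $d$-dimensional cross-polytope and reports $d$ comparisons between label probabilities. Between $2d-1$ and $d(2d-1)$ such instances determine the mode [10, §5]. They leave open how to choose instances optimally, and their count of $2d-1$ applies only to cross-polytopes.

The answer depends on what an instance passes to the aggregator. The definition in [10] allows arbitrary report sets. With real-valued reports, $\lceil (n-1)/d\rceil$ instances can simply estimate the whole distribution, and applying [11] to the sum of the losses shows that this is optimal. The algorithm in [10] does something more demanding: each instance commits to one of *finitely many* reports. This is the setting we study.

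For $d=1$, the setting contains all-pairs voting [8] and output codes with Hamming decoding [1]. Ramaswamy et al. [12] give conditions under which output codes are consistent. The filter tree [4] needs only $n-1$ binary decisions, but its classifiers are trained on the outputs of earlier ones. For independent convex instances, we know of no earlier general lower bound beyond $\sum_jd_j\ge n-1$.

We first treat the square losses of [10]. Ranking $d+1$ labels in each instance improves on the cross-polytope by a factor of about $d/2$ (Corollary 3), and no embedding compares more pairs (Theorem 4). Our main result extends the resulting lower bound, with the same constant, to all convex surrogates (Theorem 5). Counting pairs is no longer enough here, since a general convex loss can make different comparisons at different distributions. Finally, we use that freedom to remove the divisibility obstructions of block designs, which gives the exact number of instances for all large $n$ (Theorem 6).

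## 2 Background and Notation

Let $\mathcal Y=\{1,\dots,n\}$ with $n\ge2$. Let $\Delta$ be the simplex of distributions on $\mathcal Y$ and $\Delta^\circ$ its relative interior. Write $\operatorname{mode}(p)=\arg\max_yp_y$. The standard basis vectors are $e_y$, and $\mathbf 1$ is their sum.

A *convex surrogate of dimension $d\ge 1$* is a function $L:\mathbb R^d\times\mathcal Y\to\mathbb R_+$ that is convex in its first argument. Its expected loss and Bayes risk are
$$L(u;p)=\sum_yp_yL(u,y),\qquad H(p)=\inf_uL(u;p).$$
Appendix A collects the remaining notation, and Appendix B contains the omitted proofs.

### 2.1 Problem Instances with Finite Reports

**Definition 1 (Scheme).** A *scheme* consists of convex surrogates $L_1,\dots,L_m$ of dimensions $d_1,\dots,d_m$, links $\psi_j:\mathbb R^{d_j}\to\mathcal R_j$ into finite sets, and an aggregator $\Upsilon$ defined on $\mathcal R_1\times\dots\times\mathcal R_m$. Each pair $(L_j,\psi_j)$ is an *instance*.

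We consider two notions of correctness. The first follows [10, §5]. The second is the usual notion of calibration, applied to the sum of the losses.

**Definition 2 (Eliciting Scheme).** A scheme *elicits the mode* if its links are Borel, every $L_j(\cdot\,;p)$ attains its minimum, and
$$\Upsilon(\psi_1(u_1),\dots,\psi_m(u_m))=\operatorname{mode}(p)$$
for all $p\in\Delta$ and all minimizers $u_j$ of $L_j(\cdot\,;p)$.

**Definition 3 (Calibrated Scheme).** A scheme whose aggregator takes values in $\mathcal Y$ is *calibrated* if, for all $p\in\Delta$,
$$\inf\Big\{\sum_jL_j(u_j;p)\ :\ \Upsilon(\psi_1(u_1),\dots,\psi_m(u_m))\notin\operatorname{mode}(p)\Big\}>\sum_jH_j(p).$$
Here the links need not be measurable, and minimizers need not exist.

Let $m^*(n,d)$ and $m^*_{\rm cal}(n,d)$ be the least number of instances of dimension at most $d$ in an eliciting and a calibrated scheme, respectively. The following lemma lets one lower bound cover both.

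**Lemma 1.** *Suppose a scheme elicits the mode or is calibrated. Then there are Borel maps $c_j:\Delta^\circ\to\mathcal R_j$ and a map $\upsilon:\prod_j\mathcal R_j\to\mathcal Y$ such that:*

1. *$\upsilon(c_1(p),\dots,c_m(p))\in\operatorname{mode}(p)$ for all $p\in\Delta^\circ$;*
2. *$c_j$ is constant on every relatively open convex subset of $\Delta^\circ$ on which $H_j$ is affine.*

### 2.2 Clique Decompositions

Our upper bounds use the following extension of Wilson's theorem [14].

**Theorem 1 ([3, Theorem 1.2], for cliques).** *For every $r\ge2$ there are $\gamma>0$ and $n_0$ with the following property. Let a graph have $n\ge n_0$ vertices and minimum degree at least $(1-\gamma)n$. If $r-1$ divides every degree and $\binom r2$ divides the number of edges, then the edges can be partitioned into copies of $K_r$.*

## 3 Linear Embeddings and Covering Designs

Given points $v_y\in\mathbb R^d$, the square loss $\|u-v_y\|^2$ is minimized in expectation at $\varphi(p)=\sum_yp_yv_y$. We call $\varphi$ a *linear embedding*. The polytope embeddings of [10] are the case in which the $v_y$ are distinct vertices of their convex hull. We give an efficient family of linear embeddings (§3.1) and then show what any such family must satisfy (§3.2).

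### 3.1 Block Instances

The construction is the natural extension of all-pairs voting [8] from pairs to larger sets.

**Construction 1 (Block Instance).** For $C\subseteq\mathcal Y$ with $|C|\ge 2$, let $U_C=\{u\in\mathbb R^C:\sum_iu_i=0\}$, a space of dimension $|C|-1$. Set $v_y=e_y-\mathbf 1/|C|$ for $y\in C$, and $v_y=0$ otherwise. Use the square loss on $U_C$, and link $u$ to the signs of all differences $u_i-u_{i'}$.

The minimizer has coordinates $\varphi_C(p)_i=p_i-|C|^{-1}\sum_{y\in C}p_y$. The instance therefore reports every comparison inside $C$.

**Proposition 2.** *Suppose every pair of labels lies in one of $C_1,\dots,C_m$. With suitable aggregators, the corresponding block instances form both an eliciting scheme and a calibrated scheme.*

*Proof.* Exact minimizers reveal all comparisons, and hence the mode.

For calibration, decide each pair using one fixed block that contains it, breaking ties arbitrarily. Output a label with the most wins. The total excess loss is $\sum_j\|u_j-\varphi_{C_j}(p)\|^2$. When it is small enough, every strict comparison is decided correctly. If there are $s$ modes, each of them then has at least $n-s$ wins, while every other label has at most $n-s-1$. ∎

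**Corollary 3.** *Both $m^*(n,d)$ and $m^*_{\rm cal}(n,d)$ are at most:*

1. *$\frac{n(n-1)}{d(d+1)}$, if this is an integer, $d\mid n-1$, and $n$ is large in terms of $d$;*
2. *$(1+o(1))\frac{n(n-1)}{d(d+1)}$ as $n/d\to\infty$, uniformly in $d$;*
3. *$6$, if $n=2d$ and $d\ge2$.*

*Proof.* Part 1 is Theorem 1 applied to $K_n$.

For part 2, fix $r$. Rounding $N$ up to $1$ modulo $r(r-1)$ and applying Theorem 1 covers $K_N$ by $(1+o(1))N^2/(r(r-1))$ cliques of size at most $r$. This handles bounded $d$. If $d\to\infty$, divide the labels into $N\sim rn/d$ groups of size at most $\lfloor(d+1)/r\rfloor$, and cover the pairs of groups in this way. This uses $(1+o(1))\frac r{r-1}\,n^2/d^2$ blocks, and $r$ is arbitrary.

For part 3, form four groups of sizes $\lceil d/2\rceil,\lceil d/2\rceil,\lfloor d/2\rfloor,\lfloor d/2\rfloor$. Take the six unions of two groups. ∎

A block instance becomes a polytope embedding in the strict sense of [10] if we append two coordinates that place the labels at distinct points of a circle. For $n=2d$ and $d\ge25$, divide the labels into seven nearly equal groups and use the lines of the Fano plane. The blocks have size at most $3\lceil 2d/7\rceil\le d-1$. In the terminology of [10], the mode is thus $(2d,d,7)$-Polytope Elicitable with finite reports.

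### 3.2 Every Pair Must Be Resolved

Say that $\varphi$ *resolves* $\{a,b\}$ if $p_a-p_b$ is a function of $\varphi(p)$. One might hope that several instances could cooperate on a pair that none of them resolves. They cannot, even on the low-noise set $\Theta_\alpha=\{p:\max_yp_y\ge1-\alpha\}$ of [10], once $\alpha>1/2$.

**Theorem 4.** *Let $\alpha>1/2$. Suppose that $m$ linear embeddings into $\mathbb R^d$, followed by arbitrary links into finite sets, determine $\operatorname{mode}(p)$ for every $p\in\Theta_\alpha$. Then every pair is resolved by one of the embeddings, and $m\ge\frac{n(n-1)}{d(d+1)}$. If $d\nmid n-1$, then*
$$m\ge\frac{n(n-1)+n/d}{d(d+1)}.$$

The proof, in Appendix B.2, adapts the Ramsey argument of Chandra, Furst and Lipton [6] for multiparty protocols.

## 4 A Lower Bound for All Convex Surrogates

We now allow arbitrary convex losses.

**Theorem 5.** *If a scheme with dimensions $d_1,\dots,d_m$ elicits the mode or is calibrated, then*
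$$\sum_{j=1}^m\binom{d_j+1}2\ \ge\ \binom n2 .$$

For $m=1$, this recovers the bound $d\ge n-1$ of [11]. For $d_1=\dots=d_m=1$, it says that all-pairs voting uses the fewest possible instances.

As in [7, 11], we start from the fact that the distributions sharing a minimizer contain a flat of codimension at most $d$. Those papers study one flat at a time, whereas we need to measure all of them together (§4.1). At a tie between two labels, the flats of the $m$ instances cannot all cross the decision boundary (§4.2). Yet the flats of any one instance cross all but a fraction $\binom{d+1}2/\binom n2$ of that boundary, in a suitable limiting measure (§4.3).

Theorem 5 is immediate if some $d_j\ge n-1$. We therefore assume that all dimensions are at most $n-2$.

### 4.1 Decomposing Volume into Flats

We work near the uniform distribution. For a small $\kappa>0$ and $z\in D=(-5,5)^n$, put
$$p(z)_y=\frac{1-\kappa(z_y-\bar z)}n,\qquad \bar z=\frac1n\sum_yz_y .$$
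The modes of $p(z)$ are the *smallest* coordinates of $z$.

For $I\subseteq\mathcal Y$, define
$$F_I=\{z\in\mathbb R^n:z_y=0\text{ for }y\in I\},\qquad Q_I(r)=\{z\in F_I:0<z_y\le r\text{ for }y\notin I\}.$$
When $I$ is nonempty, the mode on $Q_I(2)$ is exactly $I$. We write $\operatorname{vol}$ for Lebesgue measure on $F_I$.

A *flat* of codimension $d$ is a set $\Phi=\{z:Gz=g\}$, where $G\in\mathbb R^{d\times n}$, $GG^\top=\mathrm{Id}$ and $G\mathbf 1=0$. We parametrize flats by $(G,g)$. A *basis* is a $d$-set $B\subseteq\mathcal Y$ for which the column submatrix $G_B$ is invertible.

We say that $\Phi$ *crosses* $F_I$ if some basis $B$ is disjoint from $I$. In that case $(z_y)_{y\notin B\cup I}$ are coordinates on $\Phi\cap F_I$, and we define a measure there by
$$\sigma_{\Phi,I}=|\det G_B|^{-1}\prod_{y\notin B\cup I}dz_y. \tag{1}$$
This is surface measure divided by $\det(G_{I^c}G_{I^c}^\top)^{1/2}$, so it does not depend on $B$. If $\Phi$ does not cross $F_I$, set $\sigma_{\Phi,I}=0$. For continuous compactly supported $f$, formula (1) shows that $\int f\,d\sigma_{\Phi,I}$ is continuous on the open set of flats crossing $F_I$.

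**Lemma 2.** *For every $\eta\in(0,1)$ there is $\kappa>0$, depending only on $\eta$ and $n$, such that the following holds. For every convex surrogate of dimension $d\le n-2$, there is a finite Borel measure $\nu$ on flats of codimension $d$ such that:*

1. *$H(p(\cdot))$ is affine on $\Phi\cap D$ for every $\Phi$ in the support of $\nu$;*
2. *for $|I|\le1$, the measure $\rho_I=\int\sigma_{\Phi,I}\,d\nu(\Phi)$ satisfies*
$$(1-\eta)\operatorname{vol}\le\rho_I\le\operatorname{vol}\quad\text{on }F_I\cap(-4,4)^n.$$

The proof applies the coarea formula to the minimizer of a smoothed loss. Convexity makes the Jacobian nearly constant along each flat, uniformly in the smoothing.

### 4.2 Finite Reports at a Tie

Apply Lemma 2 to each instance, with the same $\eta$ and $\kappa$. This gives measures $\nu_j$, and we put $\rho_I^j=\int\sigma_{\Phi,I}\,d\nu_j$ for every $I$. When $|I|=2$, the measure $\rho^j_I$ records how much of the tie region is crossed by flats of instance $j$.

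**Lemma 3.** *Suppose the scheme elicits the mode or is calibrated. For every pair $I=\{a,b\}$,*
$$\sum_{j=1}^m\rho_I^j\le(m-1)\operatorname{vol}\quad\text{on }Q_I(2).$$

*Proof.* Take $c_j$ and $\upsilon$ from Lemma 1, and write $c_j(z)$ for $c_j(p(z))$. By Lemmas 1 and 2, $c_j$ is constant on $\Phi\cap D$ for every $\Phi$ in the support of $\nu_j$.

There are finitely many report vectors. It therefore suffices to treat a Borel set $E\subseteq Q_I(2)$ on which $(c_1,\dots,c_m)$ has a constant value $(r_1,\dots,r_m)$. Exchanging $a$ and $b$ if needed, assume $\upsilon(r_1,\dots,r_m)\ne a$.

For $x\in E$ and $0<t<1$, the only mode at $x+te_b$ is $a$, so some report must change. Thus the sets $E_j^t=\{x\in E:c_j(x+te_b)=r_j\}$ have empty intersection, and
$$\sum_j\operatorname{vol}(E_j^t)\le(m-1)\operatorname{vol}(E).$$
It remains to prove, for each $j$, that
$$\rho_I^j(E)\le\liminf_{t\downarrow0}\operatorname{vol}(E_j^t). \tag{2}$$

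Let $\mathcal T$ be the set of flats in the support of $\nu_j$ that meet $D$, cross $F_I$, and carry the report $r_j$. This set is Borel, since carrying $r_j$ means $\sigma_{\Phi,\varnothing}(D\cap\{c_j=r_j\})>0$. For $0\le t<1$, define
$$\rho^{(t)}=\int_{\mathcal T}\sigma_{\Phi-te_b,\,I}\,d\nu_j(\Phi)\quad\text{on }U=F_I\cap(-3,3)^n.$$
Every flat in the support that meets $E$ carries $r_j$, so $\rho^{(0)}(E)=\rho_I^j(E)$. By the choice of $\mathcal T$, we also have $\rho^{(t)}(E\setminus E_j^t)=0$.

Let $f\ge0$ be continuous with compact support in $U$. For $\Phi\in\mathcal T$, the integral $\int f\,d\sigma_{\Phi-te_b,I}$ is continuous in $t$. Fubini's theorem in the coordinates (1), followed by Lemma 2, gives
$$\int_t^{t+s}\!\!\int f\,d\rho^{(t')}\,dt'\le\int_{\{t\le z_b\le t+s\}}f(z-z_be_b)\,d\rho^j_{\{a\}}(z)\le s\int f\,d\operatorname{vol}$$
for $0\le t<t+s<1$. Divide by $s$, let $s\downarrow0$, and apply Fatou's lemma to the integral over flats. This shows that $\rho^{(t)}\le\operatorname{vol}$ on $U$ for every $t\in[0,1)$.

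Fatou's lemma also gives $\int f\,d\rho^{(0)}\le\liminf_{t\downarrow0}\int f\,d\rho^{(t)}$. All these measures are dominated by $\operatorname{vol}$, so we may approximate the indicator of $E$ by such functions $f$ in $L^1(\operatorname{vol})$. Hence $\rho^{(0)}(E)\le\liminf_{t\downarrow0}\rho^{(t)}(E)$. Since $\rho^{(t)}(E)=\rho^{(t)}(E_j^t)\le\operatorname{vol}(E_j^t)$, inequality (2) follows. ∎

### 4.3 An Inequality for a Single Flat

Lemma 2 controls $\rho_I$ when $|I|\le1$, and we need a lower bound when $|I|=2$. To connect the two, we use a weight that spreads the coordinates over many orders of magnitude.

For $0<\theta\le1/4$, set
$$w_I(z)=\prod_{y\notin I}\theta z_y^{\theta-1}$$
when all these coordinates are positive, and $w_I(z)=0$ otherwise. Then
$$\int_{Q_I(r)}w_I\,d\operatorname{vol}=r^{\theta(n-|I|)}. \tag{3}$$
Define
$$M_i(\Phi,r)=\sum_{|I|=i}\ \int_{Q_I(r)}w_I\,d\sigma_{\Phi,I}.$$

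**Lemma 4.** *For every $\eta\in(0,1)$ there is $\Lambda=\Lambda(n,\eta)$ such that the following holds. For every flat $\Phi$ of dimension $k=n-d\ge2$ and every $\theta\in(0,1/4]$,*
$$(1-\eta)(k-1)M_1(\Phi,1)\le M_2(\Phi,2)+\binom k2M_0(\Phi,2)+\Lambda\theta\,M_1(\Phi,2).$$

The idea is that, for small $\theta$, almost all the weight lies near the vertices of $\Phi\cap\mathbb R_+^n$. Near a vertex the measure is nearly a product, and the claim reduces to $(1-x)(1-x')\ge0$ for $x,x'\in[0,1]$. Such concentration is familiar for a fixed polytope; see, for example, [2]. Appendix B.3 proves the estimate we need, which is uniform over all flats.

*Proof of Theorem 5.* Fix $\eta$ and the measures $\nu_j$, and put $k_j=n-d_j$. Integrate Lemma 4 against $\nu_j$. By Lemma 2 and (3),
$$(1-\eta)^2(k_j-1)n\le\sum_{|I|=2}\int_{Q_I(2)}w_I\,d\rho_I^j+2^{\theta n}\left(\binom{k_j}2+\Lambda\theta n\right).$$
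By Lemma 3 and (3), the first terms on the right sum over $j$ to at most $2^{\theta n}(m-1)\binom n2$. Sum over $j$, let $\theta\downarrow0$, and then let $\eta\downarrow0$. This gives
$$\sum_j\left[(k_j-1)n-\binom{k_j}2\right]\le(m-1)\binom n2.$$
The bracket equals $\tfrac12(n-d_j-1)(n+d_j)=\binom n2-\binom{d_j+1}2$. Rearranging proves the theorem. ∎

## 5 Attaining the Bound with Nonlinear Instances

Theorem 5 and Corollary 3 agree when the divisibility conditions hold. When $d\nmid n-1$, Theorem 4 shows that linear embeddings need $\Omega_d(n)$ additional instances. We remove this excess with a convex loss that finds the best of $d$ labels and compares it with an opponent that *depends on the winner*.

**Construction 2 (Pendant Instance).** Let $C\subseteq\mathcal Y$ have size $d\ge2$, and let $o:C\to\mathcal Y\setminus C$ be injective. Take $U_C$ and $v_y$ from Construction 1. Let $\chi(t)=e^{-1/t}$ for $t>0$ and $\chi(t)=0$ otherwise. For $i\in C$, set
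$$f_i(u)=\prod_{i'\in C\setminus\{i\}}\chi(u_i-u_{i'}),\qquad f_{o(i)}(u)=-f_i(u),$$
and set $f_y=0$ for all other labels. On the $d$-dimensional space $U_C\times\mathbb R$, define
$$L((u,s),y)=\|u-v_y\|^2+s^2+\varepsilon\big(1-f_y(u)\tanh s\big).$$
Link $(u,s)$ to the pair $(\arg\max_iu_i,\ \operatorname{sign}s)$.

**Lemma 5.** *For small enough $\varepsilon>0$, this loss is nonnegative, smooth and strongly convex. Its minimizer $(u,s)$ under $p$ satisfies $\arg\max_iu_i=\arg\max_{i\in C}p_i$. If this set is a singleton $\{i\}$, then $\operatorname{sign}s=\operatorname{sign}(p_i-p_{o(i)})$.*

*Proof.* The function $f_y(u)\tanh s$ is smooth, has absolute value at most $1$, and has bounded Hessian. Choose $\varepsilon$ so that the loss has Hessian at least $\mathrm{Id}$ for every parameter in $[0,\varepsilon]$.

Put $f_p=\sum_{i\in C}(p_i-p_{o(i)})f_i$. The minimizer is the unique solution of
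$$2(u-\varphi_C(p))=\varepsilon\tanh(s)\,\nabla f_p(u),\qquad 2s=\varepsilon\operatorname{sech}^2(s)\,f_p(u). \tag{4}$$
Let $Z\subseteq U_C$ be the set where the largest coordinate is not unique. Both $f_p$ and $\nabla f_p$ vanish on $Z$. If $\varphi_C(p)\in Z$, then $(\varphi_C(p),0)$ solves (4), and we are done.

Otherwise, let $i$ be the unique largest coordinate of $\varphi_C(p)$. No solution of (4) has $u\in Z$, since the first equation would give $u=\varphi_C(p)$. As the parameter increases from $0$ to $\varepsilon$, the point $u$ moves continuously from $\varphi_C(p)$ and never meets $Z$. Its unique largest coordinate is therefore still $i$. Thus $f_p(u)=(p_i-p_{o(i)})f_i(u)$ with $f_i(u)>0$, and the second equation in (4) gives the sign of $s$. ∎

The *graph* of a pendant instance consists of the pairs inside $C$ and the pairs $\{i,o(i)\}$. Like $K_{d+1}$, it has $\binom{d+1}2$ edges, but it also has vertices of degree one. Such vertices are known to remove degree obstructions in graph covering [5]. We need some extra structure as well, because a pendant instance loses its last comparison when there is a tie for first place in $C$.

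**Theorem 6.** *For every $d\ge1$ there is $n_0(d)$ such that, for all $n\ge n_0(d)$,*
$$m^*(n,d)=\left\lceil\frac{n(n-1)}{d(d+1)}\right\rceil .$$
*The minimum is attained by smooth, strongly convex losses.*

*Proof.* The lower bound is Theorem 5. For $d=1$, use all pairs as blocks. Now assume $d\ge2$, and put $q=\binom{d+1}2$.

**Part 1 (Choosing the opponents).** Let $E_0$ be a set of $\binom n2\bmod q$ edges inside some $(d+1)$-set $C_0$. For each label $y$, let $r_y\in\{1,\dots,d\}$ be congruent modulo $d$ to its degree in $K_n-E_0$. The degree sum of this graph is a multiple of $2q=d(d+1)$. Hence $N=\sum_yr_y/d$ is an integer, and $n/d\le N\le n$.

List the labels, repeating each $y$ consecutively $r_y$ times, and deal the list cyclically into sets $O_1,\dots,O_N$. For $n\ge d^2$ we have $N\ge d$. Each $O_t$ then has $d$ distinct members, and $y$ belongs to exactly $r_y$ of these sets.

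**Part 2 (Placing the pendant instances).** We choose $d$-sets $C_t$ disjoint from $O_t$. Let $\Gamma_t$ consist of all pairs inside $C_t$ and all pairs between $C_t$ and $O_t$. We require $E_0,\Gamma_1,\dots,\Gamma_N$ to be edge-disjoint.

Choose the sets $C_t$ in order, using no label in more than $2d$ of them. At any time, at most $dN/(2d)\le n/2$ labels have reached this limit. The graph of edges used so far has maximum degree at most $2d(2d-1)+d^2+d\le5d^2$.

Pick the members of $C_t$ one at a time. Avoid the labels at their limit. Also avoid the members of $O_t$, the members of $C_t$ already picked, and their neighbors in the graph of used edges. At most $n/2+2d(5d^2+1)$ labels are excluded, so a choice exists when $n$ is large.

Fix bijections $o_t:C_t\to O_t$, and let $P_t\subseteq\Gamma_t$ be the graph of the resulting pendant instance.

**Part 3 (Completing the scheme).** The graph $P_t$ has $q$ edges, degree $d$ on $C_t$, and degree $1$ on $O_t$. Hence, in $K_n-E_0-\bigcup_tP_t$, every degree is divisible by $d$ and the number of edges is divisible by $q$. The minimum degree is at least $n-1-5d^2$.

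By Theorem 1, this graph decomposes into copies of $K_{d+1}$. Use a block instance for each copy, and one for $C_0$ if $E_0\ne\varnothing$. Together with the pendant instances, this makes $\lceil\binom n2/q\rceil$ instances. Every pair outside $\bigcup_tP_t$ lies in a block. In particular, so does every pair in $\Gamma_t\setminus P_t$.

**Part 4 (Recovering the mode).** It suffices to show that two distributions $p,p'$ with the same reports have the same modes. Suppose instead that $a\in\operatorname{mode}(p')\setminus\operatorname{mode}(p)$, and take $b\in\operatorname{mode}(p)$. Then
$$p_a<p_b\qquad\text{and}\qquad p'_a\ge p'_b. \tag{5}$$
So $\{a,b\}$ lies in no block, and it belongs to some $P_t$. By Lemma 5, both distributions have the same set $T$ of maximizers on $C_t$.

If $a,b\in C_t$, then $p'$ gives $a\in T$ while $p$ gives $a\notin T$, a contradiction.

Otherwise $\{a,b\}=\{i,o_t(i)\}$ for some $i\in C_t$. Since $i$ is a mode of $p$ or of $p'$, we have $i\in T$. If $T=\{i\}$, the pendant instance reports the comparison of $a$ and $b$, contradicting (5). If $T$ contains another label $i'$, then $i$ and $i'$ are tied under both distributions. The pair $\{i',o_t(i)\}$ belongs to $\Gamma_t\setminus P_t$, so a block reports its comparison. This again contradicts (5). ∎

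## 6 Discussion and Conclusion

With real-valued reports, the dimensions of the instances need only add up to $n-1$. With finite reports, the numbers $\binom{d_j+1}2$ must add up to $\binom n2$. Halving the dimension therefore roughly quadruples the number of instances when $d$ is large, whatever convex losses are used and however large the finite report sets are.

Three questions remain. First, we determine $m^*_{\rm cal}(n,d)$ to first order when $d=o(n)$, and exactly under the conditions of Corollary 3(1). We do not claim that the scheme of Theorem 6 is calibrated, so the exact calibrated count for other $n$ is open. Second, when $n/d$ is bounded, our bounds can differ by a constant factor. For example, they give $4\le m^*(2d,d)\le6$ for $d\ge6$. Third, Theorem 5 concerns exact recovery. It would be useful to know how the unavoidable excess error depends on the size of the report sets when too few instances are used.

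## A Notation Table

| Notation | Meaning |
|---|---|
| $H_j$, $c_j$ | Bayes risk and selected report of instance $j$ |
| $p(z)$, $D$ | Coordinates near the uniform distribution, and their domain |
| $F_I$, $Q_I(r)$ | The subspace $z_I=0$, and its positive box of side $r$ |
| $\Phi$, $k$ | A flat $Gz=g$, and its dimension $n-d$ |
| $\sigma_{\Phi,I}$ | The measure (1) on $\Phi\cap F_I$ |
| $\nu$, $\rho_I$ | A measure on flats, and the mixture $\int\sigma_{\Phi,I}\,d\nu$ |
| $w_I$, $M_i(\Phi,r)$ | The weight on $F_I$, and the total weighted mass over sets $I$ of size $i$ |

## B Omitted Proofs

### B.1 Omitted Proof from §2

*Proof of Lemma 1.* We use the fact that a nonnegative concave function on a relatively open convex set vanishes either everywhere or nowhere.

Suppose first that the scheme is calibrated. For $r$ in the image of $\psi_j$, let
$$H_{j,r}(p)=\inf\{L_j(u;p):\psi_j(u)=r\}.$$
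These finitely many functions are finite and concave, hence continuous on $\Delta^\circ$, and their minimum is $H_j$. Order $\mathcal R_j$, and let $c_j(p)$ be the first $r$ with $H_{j,r}(p)=H_j(p)$. This map is Borel.

Where $H_j$ is affine, each $H_{j,r}-H_j$ is nonnegative and concave, which proves part 2. The infimum of the summed loss over $\prod_j\psi_j^{-1}(c_j(p))$ is $\sum_jH_j(p)$. Calibration therefore gives part 1 with $\upsilon=\Upsilon$.

Now suppose that the scheme elicits the mode. Let $u_j(p)$ be the minimizer of least norm. It is the pointwise limit, as $i\to\infty$, of the continuous maps $p\mapsto\arg\min_u(L_j(u;p)+\|u\|^2/i)$, so it is Borel. Set $c_j=\psi_j\circ u_j$, and let $\upsilon$ select a member of the set returned by $\Upsilon$. Part 1 is immediate.

For part 2, apply the opening fact to $L_j(u;\cdot)-H_j$ for each fixed $u$. The whole set of minimizers is then constant on any relatively open convex set where $H_j$ is affine. ∎

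### B.2 Omitted Proof from §3

We use the following case of Gallai's theorem [9]. For any $m$ and any finite number of colors, there is $N$ such that every coloring of $\{0,\dots,N\}^m$ has a monochromatic subset $\{x,x+te_1,\dots,x+te_m\}$ with $t\ge1$.

*Proof of Theorem 4.* Suppose no embedding resolves $\{a,b\}$. For each $j$, there is then a vector $h_j$ with coordinate sum zero such that $\varphi_j(h_j)=0$ and $(h_j)_a-(h_j)_b=1$.

Since $\alpha>1/2$, we can choose $p^*\in\Delta^\circ$ with mode $\{a,b\}$ and $p_a^*>1-\alpha$. Take $N$ from Gallai's theorem, with the report vectors as colors. Color $x\in\{0,\dots,N\}^m$ by the reports at
$$P(x)=p^*+\varepsilon\Big(\tfrac12h_1+\sum_jx_j(h_j-h_1)\Big).$$
Choose $\varepsilon>0$ so small that every $P(x)-\varepsilon th_1$ with $0\le t\le N$ lies in $\Theta_\alpha$ and has its modes in $\{a,b\}$.

Take a monochromatic set as above, and put $p'=P(x)-\varepsilon th_1$. Then $P(x+te_j)=p'+\varepsilon th_j$, so instance $j$ gives the same report at $p'$ as at $P(x+te_j)$. Hence $p'$ and $P(x)$ have the same report vector. However,
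$$P(x)_a-P(x)_b=\varepsilon/2>0,\qquad p'_a-p'_b=\varepsilon(1/2-t)<0.$$
Their modes differ, a contradiction.

For the count, note that resolving is transitive. The pairs resolved by one embedding therefore form vertex-disjoint cliques, say of sizes $s_i+1\ge2$. The differences $p_a-p_b$ along a spanning forest are linearly independent on the tangent space of $\Delta$, so $\sum_is_i\le d$. This graph thus has at most $2d$ non-isolated vertices. It has at most $q=\binom{d+1}2$ edges, with equality only for a single $K_{d+1}$.

Let $X$ be the number of instances whose graph is not a single $K_{d+1}$, and let $X'$ be the number of pairs resolved more than once. Then $mq\ge\binom n2+X+X'$, which gives the first bound.

If $d\nmid n-1$, every label is non-isolated in one of those $X$ graphs or belongs to one of those $X'$ pairs. Otherwise its $n-1$ pairs would be partitioned into sets of size $d$. So $2dX+2X'\ge n$, and $X+X'\ge n/(2d)$ gives the second bound. ∎

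### B.3 Omitted Proofs from §4

*Proof of Lemma 2.* Choose $\kappa\in(0,1/12)$ with $\big(\frac{1-12\kappa}{1+12\kappa}\big)^n\ge1-\eta$. On the larger cube $D'=(-6,6)^n$, each $p(z)_y$ lies between $(1-12\kappa)/n$ and $(1+12\kappa)/n$.

**Part 1 (Smooth losses).** Suppose each $L(\cdot,y)$ is smooth and strongly convex. Nonnegativity is not needed in this part. Let $u(z)$ minimize $L(\cdot\,;p(z))$.

Write $g_y(u)=\nabla L(u,y)$ and $\bar g=\frac1n\sum_yg_y$. Let $W(u)$ be the matrix with columns $\frac\kappa n(g_y(u)-\bar g(u))$. Then $W(u)\mathbf 1=0$ and
$$\nabla_uL(u;p(z))=\bar g(u)-W(u)z.$$
Within $D'$, the level set of $u(\cdot)$ at $u$ is therefore $\Phi_u=\{z:W(u)z=\bar g(u)\}$. On this level set, $H(p(z))=L(u;p(z))$ is affine.

Put $S(z,u)=\nabla_u^2L(u;p(z))$. By the implicit function theorem, the derivative of $u(\cdot)$ is $S^{-1}W$. Assume for now that $W(u(z))$ has rank $d$ for almost every $z\in D'$. For Borel $E\subseteq D'$, the coarea formula gives
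$$\operatorname{vol}(E)=\int_{\{\operatorname{rank}W(u)=d\}}\ \int_E\frac{\det S(z,u)}{\det(W(u)W(u)^\top)^{1/2}}\,d\sigma_{\Phi_u,\varnothing}(z)\,du.$$
Each label's Hessian is positive semidefinite, so
$$(1-12\kappa)S(0,u)\preceq S(z,u)\preceq(1+12\kappa)S(0,u).$$

Restrict the measure
$$(1-12\kappa)^d\,\frac{\det S(0,u)}{\det(W(u)W(u)^\top)^{1/2}}\,du$$
to those $u$ for which $W(u)$ has rank $d$ and $\Phi_u$ meets $D$. Let $\nu$ be its image under $u\mapsto\Phi_u$, where the equations of $\Phi_u$ are normalized by $(WW^\top)^{-1/2}$. The preceding displays give $\rho_\varnothing\le\operatorname{vol}$ on $D'$, and
$$(1-\eta)\operatorname{vol}\le\rho_\varnothing\le\operatorname{vol}\quad\text{on }D. \tag{6}$$
Every retained flat contains a unit $(n-d)$-dimensional ball inside $D'$. The total mass of $\nu$ is thus bounded in terms of $n$ alone. Moreover, $\nu$ is supported on the compact set of parameters with $\|g\|\le5\sqrt n$.

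**Part 2 (General losses).** Let $\widetilde L_i(\cdot,y)$ be the convolution of $L(\cdot,y)$ with a smooth, even probability density supported in the ball of radius $1/i$. Define the approximations
$$L^{(i)}(u,y)=\widetilde L_i(u,y)+\|u\|^2/i+\langle\xi_y,u\rangle,\qquad\|\xi_y\|\le1/i.$$

Almost every choice of $\xi$ satisfies the rank assumption of Part 1. To see this, fix $z$. The minimizer depends on $\xi$ only through $\sum_yp(z)_y\xi_y$. This sum and the differences $\xi_y-\xi_n$, for $y<n$, form linear coordinates for $\xi$. With the sum fixed, the $n-1$ vectors $g_y-g_n$ at the minimizer are fixed translates of these differences. They therefore span $\mathbb R^d$ for almost every $\xi$. Fubini's theorem gives the claim. Fix such a choice for each $i$, and let $\nu^{(i)}$ be the measure from Part 1.

Jensen's inequality gives $L^{(i)}\ge L-1/(4i)$, and $L^{(i)}\to L$ pointwise. Hence the Bayes risks $H^{(i)}$ converge pointwise to $H$. They are concave, so the convergence is locally uniform on $\Delta^\circ$ [13, Theorem 10.8].

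A subsequence of $\nu^{(i)}$ converges weakly to a finite measure $\nu$. Testing against continuous functions with compact support in $D$ shows that (6) passes to the limit.

Every $\Phi$ in the support of $\nu$ is a limit of flats $\Phi_i$ such that $H^{(i)}(p(\cdot))$ is affine on $\Phi_i\cap D$. Every closed segment in $\Phi\cap D$ is a limit of segments in $\Phi_i\cap D$. Thus $H(p(\cdot))$ is affine on $\Phi\cap D$.

**Part 3 (One zero coordinate).** Since $G\mathbf 1=0$, deleting one column of $G$ does not reduce its rank. Every flat therefore crosses $F_{\{a\}}$. The map $(x,t)\mapsto x+t\mathbf 1$ from $F_{\{a\}}\times\mathbb R$ to $\mathbb R^n$ preserves volume. By (1), it also carries $\sigma_{\Phi,\{a\}}\otimes dt$ to $\sigma_{\Phi,\varnothing}$. For Borel $E\subseteq F_{\{a\}}\cap(-4,4)^n$, applying (6) to $E+[0,1]\mathbf 1$ gives the required bounds on $\rho_{\{a\}}(E)$. ∎

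*Proof of Lemma 4.* Choose $0<\delta\le1/(4n)$ so that $\lambda=(1-n\delta)^{-n}$ satisfies $\lambda^{-2}\ge1-\eta$. Write $\mu_I=w_I\,\sigma_{\Phi,I}$.

For a basis $B$, the equations of $\Phi$ take the form
$$z_b=\zeta_b-\sum_{y\notin B}A_{by}z_y\qquad(b\in B),$$
where $\zeta$ and $A$ depend on $B$. Put $V_B(z)=|\det G_B|\prod_{b\in B}z_b$. Suppose $z\ge0$ and $V_B(z)>0$, and let $B'$ be any other $d$-set. Expanding $\det(G_B^{-1}G_{B'})$ gives
$$\frac{V_{B'}(z)}{V_B(z)}=\left|\det\Big(\frac{A_{by}z_y}{z_b}\Big)_{b\in B\setminus B',\ y\in B'\setminus B}\right|. \tag{7}$$

**Part 1 (Disjoint corners).** Call $B$ *active* if $0<\zeta_b\le3/2$ for all $b\in B$. For an active basis, define the corner
$$K_B=\{z\in\Phi:\ 0\le z_y\le1\text{ and }|A_{by}|z_y\le\delta\zeta_b\text{ for all }y\notin B,\ b\in B\}.$$
In the coordinates $(z_y)_{y\notin B}$, this is a box $\prod_y[0,\tau_y]$ with $0<\tau_y\le1$. On $K_B$ we have
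$$|z_b-\zeta_b|\le n\delta\zeta_b\le\zeta_b/4\qquad(b\in B), \tag{8}$$
so $0<z_b\le2$.

The entries of the matrix in (7) are at most $4\delta/3\le1/(3n)$ in absolute value on $K_B$. Its determinant is therefore less than $1$ in absolute value. Thus $B$ is the unique basis maximizing $V_B(z)$ at each $z\in K_B$, and distinct corners are disjoint. Let $K$ be their union.

**Part 2 (The inequality on corners).** If $I$ meets $B$, then $\mu_I(K_B)=0$. If $I$ is disjoint from $B$, then (1) and (8) show that $\mu_I(K_B)$ is within a factor $\lambda$ of
$$\widehat\mu_I=|\det G_B|^{-1}\prod_{b\in B}\theta\zeta_b^{\theta-1}\prod_{y\notin B\cup I}\tau_y^\theta .$$
For distinct $y,y'\notin B$,
$$\widehat\mu_{\{y,y'\}}-\widehat\mu_{\{y\}}-\widehat\mu_{\{y'\}}+\widehat\mu_\varnothing=\widehat\mu_{\{y,y'\}}(1-\tau_y^\theta)(1-\tau_{y'}^\theta)\ge0.$$
Sum this over the $\binom k2$ pairs outside $B$. Each label outside $B$ occurs in $k-1$ pairs. Then sum over the disjoint corners, all of which lie in $[0,2]^n$. We obtain
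$$(1-\eta)(k-1)\sum_a\mu_{\{a\}}(K)\le M_2(\Phi,2)+\binom k2M_0(\Phi,2). \tag{9}$$

**Part 3 (Points outside the corners).** Fix a label $a$, and let $z\in\Phi\cap Q_{\{a\}}(1)$. Choose a basis $B$ maximizing $V_B(z)$. Some basis avoids $a$, so the maximum is positive and $a\notin B$. By (7), $|A_{by}|z_y\le z_b$ for all $b\in B$ and $y\notin B$.

Suppose that in fact $|A_{by}|z_y\le\delta z_b/2$ for all such $b,y$. Then $|\zeta_b-z_b|\le z_b/8$, so $B$ is active and $z\in K_B$. Consequently, if $z\notin K$, there is $y\notin B\cup\{a\}$ with
$$\frac\delta2<\max_{b\in B}\frac{|A_{by}|z_y}{z_b}\le1. \tag{10}$$

Fix $a$, a basis $B$ avoiding $a$, and $y\notin B\cup\{a\}$. Let $\mathcal N$ be the set of points in $\Phi\cap Q_{\{a\}}(1)$ satisfying (10). We claim that
$$\mu_{\{a\}}(\mathcal N)\le\frac{12\cdot3^d}\delta\,\theta\,\mu_{\{a\}}(Q_{\{a\}}(2)). \tag{11}$$
There are at most $n2^n$ choices of $(B,y)$. The claim therefore implies
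$$M_1(\Phi,1)\le\sum_a\mu_{\{a\}}(K)+\frac{12n\,6^n}\delta\,\theta\,M_1(\Phi,2).$$
Together with (9), this proves the lemma with $\Lambda=12n^26^n/\delta$.

**Part 4 (Proof of the claim).** By Fubini's theorem in the coordinates (1), it suffices to prove (11) on each line obtained by fixing all coordinates outside $B$ except $t=z_y$. On such a line, write $z_b(t)=\beta_b-A_{by}t$. Where the coordinates are positive, the density is a constant multiple of
$$t^{\theta-1}\prod_{b\in B}z_b(t)^{\theta-1}.$$
We omit that constant.

Let $T$ be the set of $t$ that give points of $\mathcal N$, and assume it is nonempty. Put $\ell_b(t)=\beta_b+|A_{by}|t$. For $t\in T$, the upper bound in (10) gives
$$0\le\beta_b\le2z_b(t),\qquad \ell_b(t)\le3z_b(t). \tag{12}$$
For all $t>0$, we have $z_b(t)\le\ell_b(t)$ and $\ell_b(t)>0$. The function $R(t)=\prod_b\ell_b(t)^{\theta-1}$ is nonincreasing.

Fix $t_0\in T$. For $0<t\le t_0$, the value $z_b(t)$ is a convex combination of $\beta_b\in[0,2]$ and $z_b(t_0)\in(0,1]$, with positive weight on the latter. These points thus lie in $Q_{\{a\}}(2)$. The mass of the line inside $Q_{\{a\}}(2)$ is therefore at least
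$$\int_0^{t_0}t^{\theta-1}R(t)\,dt\ge\frac{t_0^\theta R(t_0)}\theta. \tag{13}$$

By the lower bound in (10) and by (12), some $b$ satisfies $|A_{by}|t_0\ge(\delta/6)\ell_b(t_0)$. For this $b$ and every $t\ge t_0$, we get $\ell_b(t)\ge(\delta/6)(t/t_0)\ell_b(t_0)$. The other factors of $R$ are nonincreasing, so
$$R(t)\le\frac6\delta\,(t/t_0)^{\theta-1}R(t_0).$$
Using (12) again, the mass of $T\cap[t_0,\infty)$ is at most
$$3^d\int_{t_0}^\infty t^{\theta-1}R(t)\,dt\le\frac{6\cdot3^d}\delta\cdot\frac{t_0^\theta R(t_0)}{1-2\theta}\le\frac{12\cdot3^d}\delta\,t_0^\theta R(t_0).$$
Compare this with (13), and let $t_0$ tend to $\inf T$ within $T$. This proves (11). ∎
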